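# Zero-Error Function Computation through a Bidirectional Relay with Generic Sparse Support and a Limited Uplink

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nodes A and B observe correlated sources $X$ and $Y$ and each send one message to a relay. After one broadcast from the relay, both must compute $Z=f(X,Y)$ with zero error. Ravi and Dey gave a multiletter description of the rate region, and showed that the relay must learn $Z$ when the support is full. We consider sources that are uniform on a support in which each of the $N=m^\sigma$ values of $Y$ is compatible with $d$ of the $m$ values of $X$. For a fixed $\beta>0$, we assume that $d\ge m^{1/2+\beta}$, that $\sigma\to\infty$ with $\sigma\le m^{\beta/2}$, and that the uplink rate of B is $o(\sigma)$. For almost all such supports, and for all functions at once, we characterize this part of the zero-error region in single-letter form, up to a gap that vanishes as $m\to\infty$. The uplink rates are graph entropies. The broadcast rate is the cutset rate with $Y$ replaced by the auxiliary variable that attains its graph entropy. The converse rests on a rank argument, valid at every block length, which shows that the relay still learns nearly all of $Z$. The exponent $1/2$ cannot be lowered, and "almost all" cannot be replaced by "all".

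## I. Introduction

In-network computation aims to deliver a function of distributed data at a lower cost than delivering the data. Ravi and Dey [1] studied it in a three node relay network (RN). Nodes A and B observe $X$ and $Y$ and send messages to a relay C at rates $R_A$ and $R_B$. The relay broadcasts a reply at rate $R_C$, and both nodes compute $Z=f(X,Y)$.

For zero error, they gave a multiletter characterization and a single-letter inner bound. They showed that a relay which knows both sources needs only the cutset rate $\max\{H(Z|X),H(Z|Y)\}$. They also showed that under full support, every zero-error scheme lets the relay compute $Z$. A single-letter region for general functions was left open.

Supports with zeros are difficult already on a single link. There the optimal rate is the complementary graph entropy [2]–[4], for which no single-letter formula is known. For this reason, much of the literature uses the stricter unrestricted input setup [1], [3], [5].

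A bidirectional network adds a second difficulty, because B speaks before it listens. Its message confines $Y^n$ to a set that need not have any product structure, and the relay may adapt its code to this set. On some supports, a message of zero rate brings the broadcast rate from $H(X)$ down to $H(X|Y)$.

We show that such supports are exceptional. We keep the original zero-error criterion and consider uniform sources on a random support, in the parameter range of Theorem 1. When the uplink of B is limited, the region of every function is, up to a vanishing gap,
$$R_A\ge H_{G^f_{X|Y}}(X),\qquad R_B\ge H_{G^f_{Y|X}}(Y),\qquad R_C\ge\max\{H(Z|X),H(Z|U^*)\}.$$
Here $U^*$ attains the second graph entropy. Thus the only part of $Y$ that helps to shorten the broadcast is the part that B must send anyway. We know of no earlier single-letter characterization for general functions on such supports.

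For $f(x,y)=x$ and large $R_A$, the network is a two-message protocol in which the receiver speaks first. Orlitsky [6] studied single instances of such protocols. Karchmer, Kushilevitz and Nisan [7] proved a direct sum theorem for two-round protocols for relations, which corresponds to unrestricted inputs. Block coding can give large savings for problems with a promise [8]. Protocols with further messages are treated in [9], [10].

Our converse is related to the rank bound of Haemers [11]. It splits a matrix into a part of low degree and a remainder, as in [12], and controls the remainder in trace norm, as in [13]. The new point is a moment bound on the remainder that holds simultaneously for all messages of B. The achievability proof separates vertices of high and low degree, in the spirit of [14].

### A. Contributions and organization of the paper

- For almost all supports in the range of Theorem 1, we determine the zero-error region of every function for $R_B=o(\sigma)$, up to a vanishing gap.
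- For supports that satisfy a moment condition, we bound the relay's uncertainty about $Z^n$ at every block length, provided the uplink of B is limited (Theorem 2). This extends [1, Theorem 4], in approximate form, to supports of density $m^{-1/2+\beta}$.
- We show that the density exponent and the moment condition are needed. For the support that contains all lists, we find the uplink rate at which the relay's knowledge breaks down, to within logarithmic factors (Corollary 1 and Theorem 3).

Section II formulates the problem, and Section III states the results. Sections IV–VI contain the proofs. We conclude in Section VII.

## II. Problem formulation and preliminaries

Logarithms are to base 2, and $h_2$ is the binary entropy function. For a real random variable, $\|\cdot\|_s$ is the $L^s$ norm. The pairs $(X_i,Y_i)$ are i.i.d. with support $S_{XY}$, and $Z_i=f(X_i,Y_i)$.

### A. Zero-error function computation

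A scheme of length $n$ has prefix-free messages
$$M_A=\phi_A(X^n),\qquad M_B=\phi_B(Y^n),\qquad M_C=\phi_C(M_A,M_B),$$
with expected lengths $nR_A$, $nR_B$ and $nR_C$. It has *zero error* if the decoders $\psi_A(X^n,M_C)$ and $\psi_B(Y^n,M_C)$ both output $Z^n$ on all inputs in $S_{XY}^n$. A triple is *achievable* if it lies in the closure of the set of triples that dominate the rates of a zero-error scheme. Concatenation of schemes shows that this region is convex, so it is the region of [1].

We use the following result.

**Fact 1** ([1, Theorem 1]). *Suppose that the relay knows a pair of finite i.i.d. sources $(S,T)$, that A knows $S$, and that B knows $T$. Then any function $\Omega$ of $(S,T)$ can be delivered to both nodes with zero error at any broadcast rate above $\max\{H(\Omega|S),H(\Omega|T)\}$.*

### B. Graph theoretic definitions

The confusability graph $G^f_{X|Y}$ joins $x$ and $x'$ if some $y$ satisfies $(x,y),(x',y)\in S_{XY}$ and $f(x,y)\ne f(x',y)$. The graph $G^f_{Y|X}$ is defined symmetrically.

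**Definition 1.** A finite random variable $U_1$ is *admissible for A* if $U_1-X-Y$ is a Markov chain and each set $\mathcal A(u)=\{x:p(x|u)>0\}$ is independent in $G^f_{X|Y}$. A variable $U_2$ is *admissible for B* if $U_2-Y-X$ is a Markov chain and each set $\mathcal B(u)=\{y:p(y|u)>0\}$ is independent in $G^f_{Y|X}$.

For admissible variables, $Z$ is a function of $(U_1,Y)$ and also of $(X,U_2)$. The graph entropies [15] are
$$R_A^*=H_{G^f_{X|Y}}(X)=\min I(X;U_1),\qquad R_B^*=H_{G^f_{Y|X}}(Y)=\min I(Y;U_2),$$
where the minima are over admissible variables. By Carathéodory's theorem, they are attained with at most $|\mathcal X|+1$ and $|\mathcal Y|+1$ values respectively. Let $U^*$ be any minimizer for $R_B^*$, and put
$$R_C^*=\max\{H(Z|X),\,H(Z|U^*)\}.$$

### C. List sources

**Definition 2.** Let $|\mathcal X|=m$, $|\mathcal Y|=N$ and $2\le d\le m$. A *list source* assigns a $d$-element list $L(y)\subseteq\mathcal X$ to each $y$. It has $p(x,y)=1/(Nd)$ for $x\in L(y)$, and $p(x,y)=0$ otherwise.

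A statement holds for *almost all supports* if the fraction of the $\binom md^N$ choices of lists for which it holds tends to 1 as $m\to\infty$. The *complete support* uses every $d$-subset exactly once.

Let $\mathsf L$ be a uniformly random $d$-subset of $\mathcal X$. We write $\mathbf 1_L\in\mathbb R^m$ for the indicator vector of a set $L$.

**Definition 3.** For an even integer $s\ge2$, a list source is *$(s,\kappa)$-generic* if every real polynomial $P$ of degree at most $s$ satisfies
$$E\big[P(\mathbf 1_{L(Y)})^2\big]\le\kappa\,E\big[P(\mathbf 1_{\mathsf L})^2\big].$$

Taking $P=1$ shows that $\kappa\ge1$. The lists form a *$t$-design* if $\Pr(T\subseteq L(Y))=\Pr(T\subseteq\mathsf L)$ whenever $|T|\le t$. A $2s$-design is $(s,1)$-generic. In particular, the complete support is $(s,1)$-generic for every $s$. Throughout, we write
$$\ell=\lfloor d/2\rfloor,\qquad \gamma=\frac{\sqrt{2sm}}{\ell}.$$

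## III. Results

### A. Results for the rate region

**Theorem 1 (RN, zero-error rate region).** *Fix $0<\beta<1/2$. Let $d$, $N=m^\sigma$ and $\rho\ge0$ depend on $m$ so that*
$$m^{1/2+\beta}\le d\le m,\qquad \sigma\to\infty,\qquad \sigma\le m^{\beta/2},\qquad \rho/\sigma\to0. \tag{1}$$
*There is a sequence $\eta_m\to0$ such that, for almost all supports, the following hold for every function $f$.*

*(a) Every achievable triple with $R_B\le\rho$ satisfies*
$$R_A\ge R_A^*,\qquad R_B\ge R_B^*,\qquad R_C\ge R_C^*-\eta_m.$$

*(b) If $R_B^*\le\rho$, then $(R_A^*,\ R_B^*+\eta_m,\ R_C^*+\eta_m)$ is achievable.*

*(c) Every zero-error scheme with $R_B\le\rho$, of any length $n$, satisfies*
$$H(Z^n|M_A,M_B)\le H(Z^n|M_B,M_C)\le n\eta_m.$$

The bound $\rho$ may be as large as $m^{\beta/3}$, which is far above $H(X)$. Within this range the region is essentially an orthant. Uplink rate beyond the graph entropies reduces the broadcast rate by only $o(1)$.

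**Example 1.** Let $f(x,y)=x$. Then $U^*$ is constant, and $R_C^*=H(X)=\log m-o(1)$. The cutset rate is $H(X|Y)=\log d$, and Fact 1 attains it when the relay knows both sources. Under (1), the saving of $\log(m/d)$ bits is lost entirely, up to $o(1)$.

**Example 2.** Let $f(x,y)=F(x,\lambda(y))$, where $F$ is arbitrary and $\lambda(y)$ is a label of at most $\rho$ bits. Then $\lambda(Y)$ is admissible for B, so $R_B^*\le\rho$. By (9) below,
$$R_C^*=\max\{H(Z|X),H(Z|\lambda(Y))\}+o(1).$$

### B. Results on the relay's knowledge

The next theorem is not asymptotic, and it applies to explicit supports.

**Theorem 2 (RN, relay's knowledge).** *Consider an $(s,\kappa)$-generic list source. Let $\rho\ge0$ and $0<\alpha\le1/2$ satisfy*
$$\alpha\log\frac{\alpha}{e\gamma}>\frac{\rho+\log\kappa}{s}. \tag{2}$$
*Then, for every function $f$, every zero-error scheme with $H(M_B)\le n\rho$ satisfies*
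$$H(Z^n|M_B,M_C)\le n\big(h_2(\alpha)+\alpha\log m\big).$$

**Corollary 1.** *As $m\to\infty$, we have $\frac1nH(Z^n|M_B,M_C)\to0$, uniformly over functions and zero-error schemes with $R_B\le\rho$, in each of these cases.*

*(a) The lists form a 4-design, $d\ge m^{1/2+\beta}$ for a fixed $\beta>0$, and $\rho\to0$.*

*(b) The support is complete and $\rho+1=o\big(d^2/(m\log^3m)\big)$.*

The last theorem shows the role of the hypotheses.

**Theorem 3 (RN, sharpness).** *Let $f(x,y)=x$.*

*(a) For every list source, $(\log m,\,0,\,2\log d)$ is achievable. Hence, if $d\le m^{1/2-\beta}$ and $N/m\to\infty$, then for almost all supports parts (a) and (c) of Theorem 1 fail by at least $2\beta\log m-o(1)$ bits per symbol, at arbitrarily small $R_B$.*

*(b) Let $\mathcal X=\mathbb F_2^k$, and let the lists be all affine subspaces of size $d$. They form a 3-design, and $(\log m,\,0,\,\log d)$ is achievable.*

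*(c) For the complete support and any integer $q$ with $d\le q\le m$, the triple $(\log m,\,(d^2/q)\log e,\,\log q)$ is achievable. It is approached by schemes with*
$$\liminf_{n\to\infty}\tfrac1nH(Z^n|M_B,M_C)\ge\log(m/q)-\log e.$$

By part (b), the number 4 in Corollary 1(a) cannot be reduced to 3. Part (c) with $q=\lfloor m/8\rfloor\ge d$ shows that the range in Corollary 1(b) is tight up to a factor of order $\log^3m$.

## IV. Relay's knowledge: Proof of Theorem 2

We first give some lemmas. Let $V$ and $V'$ be independent uniformly random $\ell$-subsets of $\mathcal X$. We generate $\mathsf L$ as a uniformly random $d$-subset containing $V\cup V'$. By symmetry, $\mathsf L$ is uniform. For an $\ell$-subset $v$, define
$$\mathbf a_v=\frac{\sqrt m}{\ell}\mathbf 1_v,\qquad \bar{\mathbf a}=\frac1{\sqrt m}\mathbf 1_{\mathcal X},\qquad \mathbf w_v=\mathbf a_v-\bar{\mathbf a}.$$
Then $\bar{\mathbf a}$ is a unit vector orthogonal to $\mathbf w_v$, and $\langle\mathbf w_v,\mathbf w_{v'}\rangle=\frac m{\ell^2}|v\cap v'|-1$.

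**Lemma 1.** *If $\gamma\le1$, then $\|\langle\mathbf w_V,\mathbf w_{V'}\rangle\|_s\le\gamma$.*

*Proof.* The variable $\Xi=|V\cap V'|$ is hypergeometric with mean $\mu=\ell^2/m\ge s$. Its moment generating function is at most that of the corresponding binomial [16, Theorem 4]. So for $|t|\le1$,
$$Ee^{t(\Xi-\mu)}\le e^{\mu(e^t-1-t)}\le e^{\mu t^2}.$$
We apply the inequality $|x|^s\le(s/(et))^s(e^{tx}+e^{-tx})$ with $t=\sqrt{s/\mu}$. This gives $E|\Xi-\mu|^s\le2(s\mu)^{s/2}$. Hence $\|\Xi/\mu-1\|_s\le\sqrt{2s/\mu}=\gamma$. ∎

**Lemma 2.** *Let $\mathbf x$ and $\mathbf y$ be independent random vectors with finite ranges, and let $\mathbf x'$ and $\mathbf y'$ be independent copies of them. For even $s$ and any matrix $Q$ of operator norm at most 1,*
$$E(\mathbf x^TQ\mathbf y)^s\le\big(E\langle\mathbf x,\mathbf x'\rangle^s\big)^{1/2}\big(E\langle\mathbf y,\mathbf y'\rangle^s\big)^{1/2}.$$

*Proof.* The left side equals $\langle E\mathbf x^{\otimes s},\,Q^{\otimes s}E\mathbf y^{\otimes s}\rangle$. The operator norm of $Q^{\otimes s}$ is at most 1, and $\|E\mathbf x^{\otimes s}\|^2=E\langle\mathbf x,\mathbf x'\rangle^s$. The result follows from the Cauchy–Schwarz inequality. ∎

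Let $\|F\|_*$ denote the sum of the singular values of a matrix $F$. We use three standard facts [17].

- (M1) $\|F\|_*$ is the maximum of $\operatorname{tr}(Q^TF)$ over matrices $Q$ of operator norm at most 1. In particular, $\operatorname{tr}F\le\|F\|_*$.
- (M2) The trace norms of principal submatrices on disjoint index sets sum to at most $\|F\|_*$.
- (M3) If $G$ has rank at most $k$, then $\|F-G\|_*$ is at least the sum of all but the $k$ largest singular values of $F$.

The next lemma says that $M_B$ and $M_C$ confine $Z^n$ to a short list.

**Lemma 3.** *Let the source be $(s,\kappa)$-generic, let $e\gamma<\alpha\le1/2$, and put $\tau=(e\gamma/\alpha)^{\alpha n}$. For every zero-error scheme of length $n$, there are sets $\mathcal Z_{b,c}$ of size at most $2\cdot2^{n(h_2(\alpha)+\alpha\log m)}$ such that, for every value $b$ of $M_B$,*
$$\Pr\big(M_B=b,\ Z^n\notin\mathcal Z_{M_B,M_C}\big)\le\Pr(M_B=b)^{1-1/s}\,\kappa^{n/s}\,\tau .$$

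*Proof.*

*Step 1: a matrix for each message of B.* For a $d$-subset $L$, let
$$K_L=E\big[\mathbf a_V\mathbf a_{V'}^T\,\big|\,\mathsf L=L\big].$$
This matrix vanishes outside $L\times L$. By symmetry, it takes one value on the diagonal of $L\times L$ and one value off the diagonal, and neither value depends on $L$. So each entry is a polynomial of degree at most 2 in $\mathbf 1_L$. The trace is $E\langle\mathbf a_V,\mathbf a_{V'}\rangle=1$, and so $K_L(x,x)=1/d$ for $x\in L$.

Define a matrix indexed by $\mathcal X^n\times\mathcal X^n$ by
$$F_b=E\Big[\mathbb 1\{M_B=b\}\bigotimes_{i=1}^nK_{L(Y_i)}\Big].$$
Its diagonal entries are $F_b(x^n,x^n)=\Pr(M_B=b,X^n=x^n)$.

*Step 2: zero error gives a block structure.* Put $c_b(x^n)=\phi_C(\phi_A(x^n),b)$ and $z_b(x^n)=\psi_A(x^n,c_b(x^n))$. On the event $M_B=b$, we have $M_C=c_b(X^n)$ and $Z^n=z_b(X^n)$.

Suppose that $F_b(x^n,x'^n)\ne0$. Then some $y^n$ with $\phi_B(y^n)=b$ is compatible with both $x^n$ and $x'^n$. If also $c_b(x^n)=c_b(x'^n)$, then B gives the same output on the two inputs. Both decoders are correct, so $z_b(x^n)=z_b(x'^n)$.

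Let $F_{b,c}$ be the principal submatrix of $F_b$ on $\{x^n:c_b(x^n)=c\}$. We have shown that $F_{b,c}$ is block diagonal, with one block for each value $z^n$ of $z_b$. The trace of that block is $\Pr(M_B=b,M_C=c,Z^n=z^n)$.

*Step 3: $F_b$ is close to a matrix of low rank.* Let $P_0=\bar{\mathbf a}\bar{\mathbf a}^T$ and $P_1=I-P_0$. Let $\Pi$ be the sum of the orthogonal projections $P_{j_1}\otimes\cdots\otimes P_{j_n}$ over all binary words of weight more than $\alpha n$. The rank of $I-\Pi$ is
$$r=\sum_{k\le\alpha n}\binom nk(m-1)^k\le2^{n(h_2(\alpha)+\alpha\log m)}.$$
Hence $F_b-\Pi F_b\Pi=(I-\Pi)F_b+\Pi F_b(I-\Pi)$ has rank at most $2r$.

Take independent copies $(V_i,V_i',\mathsf L_i)$, $1\le i\le n$. Put $\mathbf x=\Pi\bigotimes_i\mathbf a_{V_i}$ and $\mathbf y=\Pi\bigotimes_i\mathbf a_{V_i'}$. These vectors are i.i.d., and
$$\langle\mathbf x,\mathbf y\rangle=\sum_{D\subseteq\{1,\dots,n\}:\,|D|>\alpha n}\ \prod_{i\in D}\langle\mathbf w_{V_i},\mathbf w_{V_i'}\rangle .$$
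By Lemma 1, independence and the triangle inequality,
$$\|\langle\mathbf x,\mathbf y\rangle\|_s\le\sum_{k>\alpha n}\binom nk\gamma^k\le\Big(\frac\gamma\alpha\Big)^{\alpha n}(1+\alpha)^n\le\tau. \tag{3}$$

Fix a matrix $Q$ of operator norm at most 1, and define
$$g(L_1,\dots,L_n)=\operatorname{tr}\Big(Q^T\,\Pi\Big(\bigotimes_iK_{L_i}\Big)\Pi\Big).$$
Then $g(\mathsf L_1,\dots,\mathsf L_n)=E[\mathbf x^TQ\mathbf y\mid\mathsf L_1,\dots,\mathsf L_n]$. Jensen's inequality, Lemma 2 and (3) give $Eg(\mathsf L_1,\dots,\mathsf L_n)^s\le\tau^s$.

The function $g^{s/2}$ has degree at most $s$ in each $\mathbf 1_{L_i}$. So Definition 3, applied to one coordinate at a time, gives
$$Eg\big(L(Y_1),\dots,L(Y_n)\big)^s\le\kappa^n\tau^s .$$
Now $\operatorname{tr}(Q^T\Pi F_b\Pi)=E[\mathbb 1\{M_B=b\}\,g(L(Y_1),\dots,L(Y_n))]$. By Hölder's inequality and (M1),
$$\|\Pi F_b\Pi\|_*\le\Pr(M_B=b)^{1-1/s}\kappa^{n/s}\tau. \tag{4}$$

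*Step 4: the lists.* The singular values of $F_{b,c}$ are those of its blocks. Let $\mathcal Z_{b,c}$ consist of the values $z^n$ whose blocks supply the $2r$ largest ones, with ties broken arbitrarily.

By (M1), the traces of the other blocks sum to at most the sum of the remaining singular values. By (M3), this sum is at most the trace norm of the principal submatrix of $\Pi F_b\Pi$ on $\{x^n:c_b(x^n)=c\}$. Summing over $c$ and using (M2) and (4) proves the lemma. ∎

*Proof of Theorem 2.* Condition (2) implies $\alpha>e\gamma$. For any set $\mathcal T$ of values of $M_B$, Hölder's inequality gives $\sum_{b\in\mathcal T}\Pr(M_B=b)^{1-1/s}\le|\mathcal T|^{1/s}$. Given $M_B$, the word $Z^n$ takes at most $m^n$ values. So Lemma 3 and Fano's inequality for lists give
$$\frac1nH(Z^n|M_B,M_C)\le\frac2n+h_2(\alpha)+\alpha\log m+\Big(\Pr(M_B\notin\mathcal T)+\big(|\mathcal T|\kappa^n\big)^{1/s}\tau\Big)\log m. \tag{5}$$

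Apply (5) to $k$ independent repetitions of the scheme. This leaves the left side unchanged. Let $\mathcal T$ be a typical set for the $k$ copies of $M_B$, of size at most $2^{kn(\rho+\varepsilon)}$. Choose $\varepsilon>0$ so small that (2) holds with $\rho+\varepsilon$ in place of $\rho$. As $k\to\infty$, the first and last terms on the right side of (5) vanish. ∎

## V. Rate region: Proof of Theorem 1

We need two more lemmas. The first says that a short description of $Y$ reveals little about $X$. It uses the connection between hypercontractivity and data processing from [18].

**Lemma 4.** *Let the source be $(s,\kappa)$-generic with $\gamma\le1$. If $U-Y-X$ is a Markov chain, then*
$$I(X;U)\le\log m-H(X|U)\le\frac2s\big(I(Y;U)+\log\kappa\big)+3\sqrt\gamma .$$

*Proof.* Fix a value of $U$, and let $\nu$ and $q$ be the conditional laws of $Y$ and $X$. Let $\mathbf z$ be the unit vector with entries $\sqrt{q(x)}$, and put
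$$g(L)=\frac{\sqrt m}d\sum_{x\in L}\sqrt{q(x)}.$$
Then $g(\mathsf L)=E[\langle\mathbf a_V,\mathbf z\rangle\mid\mathsf L]$. Lemmas 1 and 2 give $\|\langle\mathbf w_V,\mathbf z\rangle\|_s\le\sqrt\gamma$. So $\|g(\mathsf L)\|_s\le1+\sqrt\gamma$, and by genericity $Eg(L(Y))^s\le\kappa(1+\sqrt\gamma)^s$.

By the concavity of the logarithm and the variational formula for divergence,
$$\tfrac12\big(\log m-H(q)\big)\le E_\nu\log g(L(Y))\le\tfrac1s\big(D(\nu\|p_Y)+\log\kappa\big)+\log(1+\sqrt\gamma).$$
Averaging over $U$ completes the proof. ∎

For the rest of this section, assume (1). Let $s$ be the largest even integer with $2s+1\le\sigma$, and put
$$\Delta=\frac md\ln N,\qquad \delta=\frac{24\Delta^2}m .$$
For large $m$,
$$\frac{\rho+1}{s}\to0,\qquad \gamma\le3m^{-3\beta/4},\qquad \delta\le24m^{-\beta}\ln^2m,\qquad \delta\log N\to0. \tag{6}$$

**Lemma 5.** *Almost all supports have the following properties.*

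*(P1) The source is $(s,2)$-generic.*

*(P2) Any two lists intersect, and any two points of $\mathcal X$ lie in a common list.*

*(P3) For every set $T\subseteq\mathcal X$ and every graph $\Lambda$ on $\mathcal X$:*

- *(i) if $|T|\ge\Delta$, then fewer than $m^2$ values of $y$ have $L(y)\cap T=\emptyset$;*
- *(ii) if $\Lambda$ has maximum degree at most $\Delta$ and more than $4\Delta^2$ non-isolated vertices, then $L(y)$ is independent in $\Lambda$ for fewer than $m^2$ values of $y$;*
- *(iii) if $|T|\le4\Delta^2$, then fewer than $m^2$ values of $y$ have $|L(y)\cap T|\ge\delta d$.*

Lemma 5 is proved in the appendix. Fix a support with these properties. All $o(1)$ terms below are uniform in the support, the function and the scheme. We take $\eta_m$ to be an upper bound on all the resulting gaps.

By Lemma 4 and (6), there is $\theta=o(1)$ such that
$$U-Y-X\ \text{ and }\ I(Y;U)\le2\rho+2\quad\Longrightarrow\quad I(X;U)\le\theta. \tag{7}$$

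Let $U$ and $U'$ be admissible for B, with $I(Y;U)\le\rho+1$ and $I(Y;U')\le\rho+1$. Take them conditionally independent given $Y$, so that $I(Y;U,U')\le2\rho+2$. Since $Z$ is a function of $(X,U)$,
$$H(Z|U)-H(Z|U')\le I(Z;U'|U)\le I(X;U'|U)\le I(X;U,U'). \tag{8}$$
By (7) and symmetry,
$$|H(Z|U)-H(Z|U')|\le\theta. \tag{9}$$

### A. Proof of part (c)

We prove the claim for all schemes with $R_B\le\rho+1$. Put $\xi=\sqrt{(\rho+2)/s}$ and $\alpha=\xi/\log m$. Then $\xi\to0$ and $\xi\ge m^{-\beta/4}$. By (6), $\alpha/(e\gamma)\ge m^{\beta/3}$ for large $m$. Hence
$$\alpha\log\frac\alpha{e\gamma}\ge\frac{\beta\xi}3>\xi^2=\frac{(\rho+1)+\log2}{s}.$$
Theorem 2 now gives
$$H(Z^n|M_B,M_C)\le n\big(h_2(\alpha)+\xi\big)=n\cdot o(1). \tag{10}$$
The first inequality in part (c) holds because $M_C$ is a function of $(M_A,M_B)$. ∎

### B. Proof of part (a)

An achievable triple with $R_B\le\rho$ is a limit of triples that dominate zero-error schemes with $R_B\le\rho+1$. So it suffices to consider such a scheme. Let
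$$U_{1i}=(M_A,X^{i-1},Y^{i-1}),\qquad U_{2i}=(M_B,X^{i-1},Y^{i-1}).$$
The chains $U_{1i}-X_i-Y_i$ and $U_{2i}-Y_i-X_i$ hold because the source is i.i.d.

We check that $U_{1i}$ is admissible for A. Suppose that $\phi_A(x^n)=\phi_A(x'^n)$, and that $x_i$ and $x_i'$ are adjacent in $G^f_{X|Y}$ through a symbol $y_i$. By (P2), we can extend $y_i$ to a word $y^n$ that is compatible with both $x^n$ and $x'^n$. Node B sees the same data on these two inputs, although the function values differ. This contradicts zero error. The same argument, using that any two lists intersect, shows that $U_{2i}$ is admissible for B.

Let $T$ be uniform on $\{1,\dots,n\}$, and put $U_1=(T,U_{1T})$ and $U_2=(T,U_{2T})$. These are admissible for the pair $(X_T,Y_T)$, which has law $p_{XY}$. By the chain rule,
$$nR_A\ge H(M_A)=\sum_iI(X_i,Y_i;U_{1i})=nI(X;U_1)\ge nR_A^*.$$
In the same way, $R_B\ge I(Y;U_2)\ge R_B^*$.

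Since A decodes, $nR_C\ge H(Z^n|X^n)=nH(Z|X)$. Moreover,
$$nR_C\ge H(M_C)\ge H(Z^n|M_B)-H(Z^n|M_B,M_C),$$
and $H(Z^n|M_B)\ge\sum_iH(Z_i|U_{2i})=nH(Z|U_2)$. By (10) and (9),
$$R_C\ge H(Z|U_2)-o(1)\ge H(Z|U^*)-o(1).\qquad\blacksquare$$

### C. Proof of part (b)

Let $U_1$ and $U_2$ attain $R_A^*$ and $R_B^*$, with at most $m+1$ and $N+1$ values, and let $U_1-X-Y-U_2$ be a Markov chain. In general, $(U_1,U_2)$ does not determine $Z$. We show that after a small addition to $U_2$, it usually does, and that the relay can tell when it does.

**Exceptional values of $Y$.** Fix a value $u$ of $U_2$. Let $\Lambda$ be the graph that joins distinct $x$ and $x'$ if no list $L(y)$ with $y\in\mathcal B(u)$ contains both. Every such list is independent in $\Lambda$.

Let $D(u)$ be the set of vertices of degree more than $\Delta$. Delete all edges that touch $D(u)$, and let $T(u)$ be the set of non-isolated vertices of the resulting graph. Define $\mathcal E(u)\subseteq\mathcal B(u)$ as follows.

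- If $|T(u)|>4\Delta^2$, let $\mathcal E(u)=\mathcal B(u)$. By (P3)(ii), this set has fewer than $m^2$ elements.
- Otherwise, let $\mathcal E(u)$ consist of those $y\in\mathcal B(u)$ for which $L(y)$ meets $D(u)$ or $|L(y)\cap T(u)|\ge\delta d$. A list that contains $x\in D(u)$ misses all neighbors of $x$ in $\Lambda$. So (P3)(i) and (P3)(iii) give $|\mathcal E(u)|\le(m+1)m^2$.

In both cases, $|\mathcal E(u)|\le m^4$. Let $J=Y$ if $Y\in\mathcal E(U_2)$, and let $J=*$ otherwise. Put $\tilde U_2=(U_2,J)$ and $\pi=\Pr(J\ne*)$. Then
$$\log N-\rho\le H(Y|U_2)\le1+4\pi\log m+(1-\pi)\log N.$$
So $\pi\log m\le(\rho+1)/(\sigma-4)=o(1)$, and
$$I(Y;\tilde U_2)\le R_B^*+h_2(\pi)+4\pi\log m=R_B^*+o(1). \tag{11}$$

**The variable formed by the relay.** Given values $u_1$ and $\tilde u_2=(u_2,j)$, consider all $(x,y)\in S_{XY}$ with $p(x|u_1)>0$ and $p(y|\tilde u_2)>0$. If $f$ takes a single value on these pairs, let $W$ be that value. Otherwise, let $W=(u_1,u_2)$, regarded as a symbol outside the range of $f$.

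In the first case, $W=Z$. In the second case, each node finds $Z$ from $W$ and its own source, by admissibility.

**Claim.** *If $J\ne*$ or $X\notin T(U_2)$, then $W=Z$.*

*Proof of the claim.* If $J\ne*$, only one value of $y$ is possible. Then $f$ takes a single value because $\mathcal A(U_1)$ is independent.

Now let $J=*$ and $X\notin T(U_2)$, and take any pair $(x',y')$ under consideration. Neither $Y$ nor $y'$ is exceptional, so neither $X$ nor $x'$ lies in $D(U_2)$. Since $X\notin T(U_2)$, these two points are not adjacent in $\Lambda$. Hence some $y''\in\mathcal B(U_2)$ has $X,x'\in L(y'')$. The independence of $\mathcal B(U_2)$ and $\mathcal A(U_1)$ gives
$$f(X,Y)=f(X,y'')=f(x',y'')=f(x',y').$$
This proves the claim.

Given $(Y,U_2)$, the symbol $X$ is uniform on $L(Y)$. So the claim and the definition of $\mathcal E$ give $\Pr(W\ne Z)\le\delta$. By (6),
$$H(W|Z)\le h_2(\delta)+\delta\log\big((m+1)(N+1)\big)=o(1).$$

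Since $W$ is a function of $(U_1,\tilde U_2)$, we have $I(W;X|U_1)\le I(\tilde U_2;X|U_1)\le I(\tilde U_2;X)$. This is at most $\theta$, by (7) and (11). Using also (9), we get
$$\begin{aligned}H(W|U_1)&\le H(Z|X)+H(W|Z)+\theta\le R_C^*+o(1),\\ H(W|\tilde U_2)&\le H(Z|U_2)+H(W|Z)\le R_C^*+o(1).\end{aligned} \tag{12}$$

**Encoding at nodes A and B.** We use the covering step of [1, Theorem 3]. Fix $\varepsilon>0$. Node A sends the index of a codeword $u_1^n$ that is robustly typical with $x^n$, from a codebook of rate $I(X;U_1)+\varepsilon$. If there is no such codeword, it sends $x^n$ with a flag. Node B does the same with $\tilde U_2$.

By the covering and Markov lemmas [19, Sections 3.7 and 12.1], there are codebooks for which, with probability tending to 1, both nodes send indices and the two codewords are jointly typical. Robust typicality guarantees that $p(x_i|u_{1i})>0$ and $p(y_i|\tilde u_{2i})>0$ for every $i$, whenever the corresponding index is sent.

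**Encoding at the relay and decoding.** If the relay receives two indices, it forms $\Omega=W^n$ letter by letter. Otherwise it sets $\Omega=(M_A,M_B)$. In both cases, each node computes $Z^n$ from $\Omega$ and its own source, on every input in $S_{XY}^n$.

By joint typicality, for large $n$,
$$H(\Omega|M_A)\le n\big(H(W|U_1)+\varepsilon\big),\qquad H(\Omega|M_B)\le n\big(H(W|\tilde U_2)+\varepsilon\big).$$
Now regard successive blocks as letters of an i.i.d. source $(M_A,M_B)$. The relay knows both components, and each node knows its own. By Fact 1, the relay can deliver $\Omega$ to both nodes with zero error at any rate above the larger of these two entropies. Letting $\varepsilon\to0$ and using (11) and (12) proves part (b). ∎

## VI. Proofs of Corollary 1 and Theorem 3

### A. Proof of Corollary 1

In both cases $\kappa=1$. We apply Theorem 2 with $\alpha=\xi/\log m$ and $\xi\to0$, so that its bound tends to zero.

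For part (a), take $s=2$ and $\xi=\sqrt\rho+1/\log m$. Then $\gamma=O(m^{-\beta})$. For large $m$, the left side of (2) is at least $\beta\xi/2$, which exceeds $\rho/2$.

For part (b), let $s$ be the least even integer above $\rho/\alpha$. Then
$$\frac{\gamma^2}{\alpha^2}=O\Big(\frac{(\rho+1)\,m\log^3m}{d^2\,\xi^3}\Big).$$
If $\xi\to0$ slowly enough, then $\gamma\le\alpha/(2e)$, and (2) follows. ∎

### B. Proof of Theorem 3

All three schemes use perfect hashing, as in [6], [20]. Node A sends $x^n$ to the relay.

Suppose that a random map $\varphi$ on $\mathcal X^n$ is injective on each fixed product of lists with probability at least $\pi$. Draw $\lceil(n\ln N+1)/\pi\rceil$ independent copies of $\varphi$. With positive probability, each of the $N^n$ products has an injective copy. Fix such a family. Node B names a suitable copy, using $\log(1/\pi)+O(\log n)$ bits, and the relay broadcasts its value at $x^n$. In each part we also use
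$$H(X^n|M_B,M_C)\ge nH(X)-I(X^n;M_B)-H(M_C). \tag{13}$$

*Part (a).* A uniformly random map into $d^{2n}$ values has $\pi\ge1/2$. For random lists, $E[m\sum_xp(x)^2]=1+(m/d-1)/N$. So $R_C^*=H(X)=\log m-o(1)$ for almost all supports. The stated failures follow from this and (13).

*Part (b).* The affine group of $\mathbb F_2^k$ acts transitively on ordered triples of distinct points, so the lists form a 3-design. A product of lists is an affine space of size $d^n$. A uniformly random linear map into $\mathbb F_2^{\,n\log d+1}$ is injective on it with probability at least $1/2$.

*Part (c).* Hash each coordinate independently into $q$ values. By the concavity of the logarithm,
$$\prod_{j<d}\Big(1-\frac jq\Big)\ge\Big(\frac{d!}{d^d}\Big)^{d/q}\ge e^{-d^2/q}.$$
So we may take $\pi=e^{-nd^2/q}$, which gives the stated rates.

To bound $I(X^n;M_B)$, generate each list by drawing $d$ independent uniform points and completing them at random to a $d$-subset. Each of these points, together with the list, has the law of the source. The $d$ resulting words are independent, so $d\,I(X^n;M_B)\le H(M_B)$. Since $d\le q$, inequality (13) gives the stated bound. ∎

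## VII. Conclusion

We characterized the zero-error region of the bidirectional relay network for all functions, up to a vanishing gap. The result holds for uniform sources on almost all supports in the range (1), when the uplink rate of B is $o(\sigma)$. In this regime the relay must learn nearly all of the function, and it is essentially optimal for the relay to compute the function and broadcast it.

The characterization does not cover larger uplink rates, nonuniform distributions, or supports with $N$ comparable to $m$. These cases remain open. It would also be interesting to know which supports, besides the affine ones, let a message of zero rate bring the broadcast rate down to the cutset bound.

## Appendix: Proof of Lemma 5

Choose the $N$ lists independently, each with the law of $\mathsf L$. Put $p=d/m$ and $t=\ln N$, so that $\Delta=t/p$.

*(P1).* Consider the space of functions on $d$-subsets given by polynomials of degree at most $s$. Since $\sum_x\mathbf 1_L(x)=d$, it is spanned by the products of exactly $s$ indicators. So its dimension $D$ is at most $m^s$.

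Let $\Phi(L)\in\mathbb R^D$ list the values of an orthonormal basis with respect to the law of $\mathsf L$. The function $\|\Phi(L)\|^2$ does not depend on the choice of basis. It is therefore invariant under permutations of $\mathcal X$, and so it equals $D$ everywhere. The matrix $G=\frac1N\sum_y\Phi(L(y))\Phi(L(y))^T$ has mean $I$, and in Frobenius norm
$$E\|G-I\|_F^2\le D^2/N\le1/m .$$
With probability at least $1-1/m$, all eigenvalues of $G$ are at most 2. This is (P1).

*(P2).* Two lists are disjoint with probability at most $e^{-d^2/m}\le e^{-m^{2\beta}}$. Two points share no list with probability at most $e^{-Nd(d-1)/m^2}$. Under (1), both union bounds tend to zero.

*(P3).* We first show that $\mathsf L$ satisfies any one of the conditions with probability at most $2/N$.

For (i), the probability is at most $(1-|T|/m)^d\le e^{-p\Delta}=1/N$.

For (ii), the non-isolated vertices of $\Lambda$ can be partitioned into stars, each with between 1 and $\Delta$ leaves. These stars have more than $2\Delta^2$ leaves in total. Let $\mathsf L'$ contain each point independently with probability $p$. It contains an edge of a given star with $j$ leaves with probability
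$$p\big(1-(1-p)^j\big)\ge\frac{p^2j}{1+pj}\ge\frac{p^2j}{2t}.$$
These events are independent for different stars. So $\mathsf L'$ is an independent set of $\Lambda$ with probability at most $e^{-p^2\Delta^2/t}=1/N$. A binomial variable with integer mean has that mean as its median, so $\Pr(|\mathsf L'|\le d)\ge1/2$. Subsets of independent sets are independent. Hence the probability for $\mathsf L$ is at most $2/N$.

For (iii), let $j=\lceil\delta d\rceil$. Then $j\ge6p|T|$ and $j\ge\log N$. The probability is at most
$$\binom{|T|}{j}p^j\le(e/6)^j\le1/N .$$

For large $m$, there are at most $2^{m^2}$ conditions in all. Each is satisfied by $m^2$ or more lists with probability at most
$$\binom N{m^2}\Big(\frac2N\Big)^{m^2}\le\frac{2^{m^2}}{(m^2)!}.$$
The union bound tends to zero. ∎
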